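# Bidirectional Recurrence Does Not Improve the Worst-Case Ratio of Small-State Diversified Re-ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**—Neural re-rankers such as RAPID read the candidate list with a bidirectional recurrent network, score every item, and display the $K$ best. We determine what fraction of the optimal utility this design can guarantee. Attraction is relevance plus a personalized gain in topic coverage, and users follow a dependent click model with the same termination probability at every position. Networks have $D\ge1$ bidirectional layers and a fixed positive number of pooling or parallel-scan layers. Their cells are arbitrary, but their states have size polynomial in $K$ and in the description length of one item. We prove that the supremum of the ratios that can be guaranteed for all problem sizes is exactly $1-(D/(D+1))^D$. Forward sweeps alone approach this value, so the backward direction adds nothing in the worst case. One bidirectional layer is limited to $1/2$, whereas two stacked forward sweeps reach $5/9$. The limit $1/2$ also holds for a one-layer network that reads the list in any constant number of fixed orders. The proof hides the best items at the maxima of random walks, which can be recognized neither from the past nor from the future. The results do not cover full self-attention.

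## I. INTRODUCTION

Re-ranking is the last stage of a recommender system. It receives $L$ candidates and chooses the $K$ that the user will see. Similar items compete for the same interest, so a good list must cover the topics that this user cares about.

Latency constraints favor models that score all candidates once and then sort them [1]–[4]. RAPID, by Liu *et al.* [1], is such a model for personalized diversification. It pools the topic vectors of the candidates and runs a bidirectional LSTM, since the value of an item depends on the items on both sides of it. Its authors aim to show that the resulting utility is near-optimal. Their analysis credits the sorted list with the ratio of greedy selection, which is close to $1-1/e$ when attraction probabilities are small. Greedy selection, however, revisits all candidates after each choice, while the network reads them once in each direction. This leaves a basic question: **how much utility can such a network guarantee, even if it knows the user's preferences exactly?**

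Consider three designs: (a) one forward sweep; (b) a forward and a backward sweep run side by side, as in a Bi-LSTM; and (c) two stacked forward sweeps. For topic coverage, streaming algorithms give ratio $1/2$ with (a) and $5/9$ with (c) [9]–[11]. There are good reasons to expect (b) to beat (a). The one-pass barrier of $1/2$ rests on a communication problem that a single backward message solves [12]. For other tasks, a reverse pass reduces memory exponentially [17], [18]. Moreover, no argument that merely counts sweeps can push (b) below $5/9$, because it would also apply to (c).

We show that (b) is nevertheless no better than (a). The difficulty is to hide a good item from both sides at once, although the two sides together identify it. We let each topic follow a random walk along the list, and let the good item at a position cover the topics whose walks peak there. A peak is a record of the past and also a record of the future. Given the current height, these two events are independent. The good item can therefore be placed in a grid of decoys, where the forward sweep can learn its row and the backward sweep can learn its column.

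Write $\alpha_0=0$ and $\alpha_D=1-(D/(D+1))^D$. Our contributions, all for a position-independent termination probability, are as follows.

- **A limit for bidirectional networks.** With $D$ bidirectional layers and $p$ pooling or scan layers, guaranteeing a fixed ratio above $\alpha_D$ for all $K$ requires states of $\Omega(L^{1/(2D+p+1)})$ bits. This holds with only $O(\log L)$ topics and needs no complexity assumption.
- **A matching one-directional network.** One pooling layer and $D$ forward sweeps with small states come arbitrarily close to $\alpha_D$. The selection rule is known [10], [11]. We extend its guarantee to the nonlinear click utility.
- **A limit for other reading orders.** A one-layer network with small states cannot beat $1/2$ by reading the list in any constant number of fixed orders.

## II. RELATED WORK

### A. Neural and Diversity-aware Re-ranking

DLCM [2] scores items using the final state of a recurrent encoder. PRM [3] uses self-attention, and SetRank [4] also has a cheaper variant with induced attention. Seq2Slate [5] selects one item at a time. RAPID [1] adds personalized topic weights to a bidirectional encoder. We follow [1], [7] in making attraction depend on marginal topic coverage, and we use the dependent click model (DCM) of [6]. The analyses in [1], [7] concern learning the click parameters. We study the loss that remains when those parameters are known.

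### B. Submodular Maximization with Limited Memory

Greedy selection has ratio $1-1/e$ [8]. A threshold rule approaches $1/2$ in one pass [9] and $\alpha_D$ in $D$ passes [10], [11]. Liu and Vondrák [11] prove that $\alpha_D$ is optimal among threshold rules. Feldman *et al.* [12] prove that $1/2$ is optimal among all one-pass algorithms with small memory, which is the closest result to ours. Recent work on matroid and knapsack constraints includes multi-pass lower bounds in the standard streaming model [14]. For sweeps in opposite directions, the best earlier limit that we know of is the general $1-1/e$ barrier of McGregor and Vu [13]. One pass in uniformly random order approaches $1-1/e$ [16].

Assadi and Khanna [15] show that constant-factor coverage needs $\Omega(\log K/\log\log K)$ rounds of short simultaneous messages. Our treatment of pooling layers adapts their idea of decoys concentrated on shared elements.

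### C. Lower Bounds for Sequence Models

Communication arguments have been applied to recurrent and state-space models on retrieval and composition tasks [19]–[21]. Our proof uses round elimination in the style of [15], [22]. One step is an information-theoretic form of the counting argument for simultaneous messages in [23]. Splitting a path at its maximum [24], and the exponential law attached to such a time [25], are classical in probability. The new ingredients are the coverage instance built from these paths and the elimination of a round in which messages travel both ways.

## III. PROPOSED CONSTRUCTION

### A. Problem Formulation

An instance has $L$ ordered candidates and $m$ topics. Item $v$ has a relevance $a_v\ge0$ and a topic vector $\tau_v\in[0,1]^m$. The user has topic weights $\theta_j\ge0$. Define

$$F(S)=\sum_{v\in S}a_v+\sum_{j=1}^m\theta_j\Big(1-\prod_{v\in S}(1-\tau_v^j)\Big),\tag{1}$$

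and assume $F(\{v\})\le1$ for every $v$. The function $F$ is monotone and submodular. In a displayed list $S=(v_1,\dots,v_K)$, position $k$ has attraction probability $\phi_k=F(\{v_1,\dots,v_k\})-F(\{v_1,\dots,v_{k-1}\})$. For a termination probability $\epsilon\in(0,1]$, the DCM utility is

$$f(S)=1-\prod_{k=1}^K(1-\epsilon\phi_k).\tag{2}$$

A *re-ranker of width $s$* maintains a representation of each item. Initially this consists of the item's position and features, the user's data including $\theta$, and a shared random seed. Two kinds of layers follow, in a fixed order.

1. **Recurrent layer.** One $s$-bit state moves forward through the list and another moves backward. Each is updated from its previous value and the current item's representation. Afterwards, every item appends the two states at its position and the two final states.
2. **Parallel layer.** The items are the leaves of a balanced binary tree, in list order. Each leaf computes an $s$-bit message from its representation. Each internal node computes an $s$-bit message from those of its children. Every item then appends the messages of the nodes on its path to the root and of their siblings.

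Finally, each item computes a score from its representation. The top $K$ items are displayed in score order, with ties broken by position. All these functions are arbitrary, and representations may have any size. The re-ranker has *ratio* $\rho$ at sizes $(K,L,m)$ if $\mathbb E f(S)\ge\rho\max_{S'}f(S')$ on every instance of those sizes.

Parallel layers include pooling, induced attention, linear attention and linear recurrences, when these are evaluated in finite precision by a tree reduction or a parallel scan. On binary topic vectors, finite-precision RAPID has one recurrent layer and one parallel layer. The latter computes its leave-one-out coverage. Its history encoder is simply a function of the user's data.

**TABLE I: Notation.**

| Symbol | Description |
|---|---|
| $L,K,m$ | numbers of candidates, displayed items and topics |
| $D,p,s$ | numbers of recurrent and parallel layers, and width |
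| $h=D+p+1$ | number of levels in the hard instance |
| $n,\ B=n^4$ | accuracy parameter and number of digits per level |
| $N$ | number of rows in a grid |
| $z_b,U_b,V_b$ | a topic's signal, row bit and column bit at time $b$ |
| $r(z),c(z)$ | probabilities of the two bits given signal $z$ |

**Overview.** The hard list has $K$ segments, each containing one *planted* item among many *decoys*. The planted items together cover almost all topics, while any $K$ decoys cover at most about an $\alpha_D$ fraction. The instance has one level of hiding for each layer and one more for the scoring step.

### B. Topic Signals

Let $n\ge2$ be a power of two and $B=n^4$. A *level* gives a topic a hidden variable $w$. For every $b\in[B]$, this variable determines a signal $z_b$ and two bits $U_b,V_b$. At most one $b$ has $U_bV_b=1$. We call it the topic's *digit* $d$, and set $d=\bot$ if there is none.

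*1) Walk level:* Consider a chain on the heights $\{n,\dots,n^2\}$ that moves to each adjacent height with probability $1/2$. At $n^2$ it stays with probability $1/2$. At $n$ it is killed with probability $1/(2n)$ and stays with probability $1/2-1/(2n)$. An *excursion* $\gamma$ is the sequence of heights visited from a start at $n$ until killing.

The hidden variable is $w=(t_0,\gamma)$, where $\gamma$ occupies the integer times $t_0,\dots,t_0+|\gamma|-1$. Every pair whose times meet $[B]$ has probability $\Pr(\gamma)/B'$, where $B'=B-1+\mathbb E|\gamma|$. The signal $z_b$ is the height at time $b$. Before and after the excursion it is the symbol "early" or "late".

Suppose $z_b=z$ is a height below $n^2$. Then $U_b=1$ if all earlier heights are less than $z$, and $V_b=1$ if all later heights are at most $z$. For such $z$ put

$$r(z)=\frac1{2z},\qquad c(z)=\frac1{z+1}.\tag{3}$$

For every other signal, $U_b$, $V_b$, $r$ and $c$ are zero. The digit, when it exists, is the first time at which $\gamma$ attains its maximum $H$.

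*2) Pooling level:* Here $w=*$ with probability $1/n$, and otherwise $w$ is uniform on $[B]$. Set $z_b=\mathbf 1[w\in\{b,*\}]$, $U_b=\mathbf 1[w=b]$ and $V_b=1$. Put $c\equiv1$, $r(0)=0$ and $r(1)=\Pr(w=b\mid z_b=1)\le n^{-3}$.

### C. The Candidate List

Let $h=D+p+1$. For $\ell<h$, level $\ell$ is a walk level if layer $\ell$ is recurrent, and a pooling level otherwise. Level $h$ is a pooling level. For a power of two $N$, set

$$K=B^h,\qquad L=KN^{h+D},\qquad m=\text{the least power of two}\ge n^2K\ln L.\tag{4}$$

Segments are indexed by $i=(i_1,\dots,i_h)\in[B]^h$ and appear in lexicographic order.

For segment $i$, we define a *fresh tree* of level $\ell$ on a set $A\subseteq[m]$. If $\ell=h+1$, it is a leaf labeled $A$. Otherwise it is generated as follows.

1. Each $j\in A$ receives an independent signal $z(j)$, distributed as $z_{i_\ell}$ at level $\ell$.
2. We draw $N$ *rows* $U^x\subseteq A$, each containing each $j$ independently with probability $r(z(j))$. We draw *columns* $V^y\subseteq A$ in the same way using $c$. There are $N$ columns at a walk level and one at a pooling level.
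3. Each *cell* $(x,y)$ receives an independent fresh tree of level $\ell+1$ on $U^x\cap V^y$.

Now draw independent hidden variables for all topics and levels, with digits $d_\ell(j)$. Let

$$A_{i,\ell}=\{j: d_k(j)=i_k\text{ for all }k<\ell\}.$$

The *planted tree* of level $\ell$ is built on $A_{i,\ell}$ in the same way, with three changes.

- The signals are the true level-$\ell$ signals $z_{i_\ell}(j)$.
- A *planted cell* is chosen uniformly. Its row is $\{j\in A_{i,\ell}:U_{i_\ell}(j)=1\}$ and its column is $\{j\in A_{i,\ell}:V_{i_\ell}(j)=1\}$. Their intersection is $A_{i,\ell+1}$.
- That cell receives the planted tree of level $\ell+1$.

All other choices are independent across segments. The items of segment $i$ are the $N^{h+D}$ leaves of its planted tree of level 1, in the order of their addresses. A leaf labeled $A$ has $\tau_v=\mathbf 1_A$ and $a_v=0$. The leaf reached through planted cells only is the planted item, and all others are decoys. We set $\theta_j=1/(nm)$, so $nF(S)$ is the fraction of topics covered by $S$.

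### D. A Matching Re-ranker

Fix $D\ge1$ and $\delta\in(0,1]$, and let $\beta=D/(D+1)$. A parallel layer finds an item $v^*$ of largest singleton value $\mu=F(\{v^*\})$. For each guess $G=\mu(1+\delta)^k$ with $0\le k\le\log_{1+\delta}K$, the state holds a list $S_G$, initially $(v^*)$.

In forward sweep $\ell=1,\dots,D$, item $v$ is appended to $S_G$ if $|S_G|<K$ and

$$F(S_G\cup\{v\})-F(S_G)\ge\beta^\ell G/K.\tag{5}$$

These are the thresholds of [10], [11]. Each sweep resumes from the final state of the previous one. The scores place the list with the largest value of $F$ first, in its own order.

## IV. THEORETICAL ANALYSIS

### A. Main Results

**Theorem 4.1:** Let $\epsilon\in(0,1]$ and $D,p\ge0$, and let $K,L,m$ be as in (4). Every re-ranker with $D$ recurrent layers, $p$ parallel layers and width $1\le s\le N/(n^2K^4)$ has ratio at most

$$\alpha_D+\frac{11h}{n}.$$

**Theorem 4.2:** For every $\epsilon\in(0,1]$, $D\ge1$ and all sizes $K,L,m$, the deterministic re-ranker of Section III-D has ratio at least $\alpha_D-\delta$. If the position and features of an item take $\sigma$ bits, its width is $O(K\sigma(1+\delta^{-1}\log K))$.

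These results have the following consequences.

1. Fix $D,p\ge1$. Fixing a large $n$ and letting $N$ grow gives constant $K$, $m=O(\log L)$, and a permitted width of $\Theta(L^{1/(2D+p+1)})$. Hence, for widths polynomial in $K$ and $\sigma$, the supremum of the ratios valid at all sizes is $\alpha_D$, with or without backward sweeps.
2. Since $\alpha_D=1-1/e-(1+o(1))/(2eD)$, such networks need $(1+o(1))/(2e\xi)$ recurrent layers to come within $\xi$ of $1-1/e$, and this many suffice.
3. The error term is $11hK^{-1/(4h)}$. It vanishes even when the total number of layers grows, provided that $h=o(\log K/\log\log K)$.
4. With width $L^{o(1)}$, no choice of weights gives RAPID a fixed ratio above $1/2$ at all sizes. Attraction probabilities in the hard instance are at most $1/n$, so the greedy ratio used in [1] does not transfer to the network.

Theorem 4.1 follows from two lemmas, proved in Sections IV-C and IV-D.

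**Lemma 4.3:** Fix the planted cells. Each topic is covered by the planted items with probability at least $1-3h/n$. It is covered by any fixed set of $K$ decoys with probability at most $\alpha_D+4h/n$.

**Lemma 4.4:** Under the conditions of Theorem 4.1, the displayed list contains a planted item with probability at most $h/n$.

*Proof of Theorem 4.1.* We may assume $11h<n$. Given the planted cells, topics are independent. By Hoeffding's inequality, a fixed set of $K$ decoys covers more than an $\alpha_D+4h/n+1/n$ fraction of the topics with probability at most $e^{-2m/n^2}\le L^{-2K}$. The probability that some such set exists is at most $L^{-K}\le1/n$. With Lemma 4.4, the expected fraction covered by the displayed list is at most $\alpha_D+7h/n$.

Since $F\le1/n$, every list satisfies

$$(1-1/n)\,\epsilon F(S)\le1-e^{-\epsilon F(S)}\le f(S)\le\epsilon F(S).$$

Comparing with the list of planted items and averaging over the instance shows that any ratio $\rho$ obeys $\rho(1-1/n)(1-3h/n)\le\alpha_D+7h/n$. As $\rho\le1$, the theorem follows. ∎

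### B. Analysis of One Level

**Lemma 4.5:** The following hold for every $b\in[B]$.

(a) Given $z_b$, the bits $U_b,V_b$ are independent with means $r(z_b),c(z_b)$. At a walk level, the past $(z_t)_{t\le b}$ and the future $(z_t)_{t\ge b}$ are independent given $z_b$.

(b) $(1-3/n)/B\le\Pr(d=b)\le1/B$.

(c) At a walk level, $\Pr(t_0\in[B])\ge1-2/n$. There is a variable $X\ge0$, jointly distributed with $w$, that is standard exponential given $t_0\in[B]$. For $\eta\in(0,1]$ and each $\pi\in\{U_bc(z_b),\ r(z_b)V_b,\ r(z_b)c(z_b)\}$, it satisfies

$$\mathbb E\big[e^{-\eta X}\mathbf 1[d=b]\big]\le\frac1{B(1+\eta)},\qquad \mathbb E\big[e^{-\eta X}\pi\big]\le\frac{1+1/n}{B(1+\eta)^2}.\tag{6}$$

*Proof.* The claims for a pooling level are immediate, so consider a walk level. Define the weight of a path as the product of its transition probabilities. Reversal preserves weight, because the transition matrix is symmetric.

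A walk from height $z$ is killed almost surely, and killing occurs only at $n$, with probability $1/(2n)$ per visit. The paths from $z$ to $n$ therefore have total weight $2n$, and so do the paths from $n$ to $z$. An excursion thus visits each height $2n$ times in expectation. Hence $B\le B'\le B+2n^3$, and $\Pr(t_0\in[B])=B/B'\ge1-2/n$.

A hidden variable with $z_b=z$ consists of a path from $n$ to $z$ followed by a killed walk from $z$, and its probability factors accordingly. Therefore

$$\Pr(z_b=z)=2n/B',\tag{7}$$

and, given $z_b=z$, *the reversed past and the future are independent killed walks from $z$*. If $z_b$ is "early" or "late", one of the two is deterministic. This proves the independence in (a).

Give the killed state height 0. Below $n^2$ the height is then a martingale, so a walk from $z$ reaches $y\in[z,n^2]$ with probability $z/y$. For $z<n^2$ this gives $\Pr(V_b=1\mid z_b=z)=1/(z+1)$. For $n<z<n^2$, the event $U_b=1$ requires the reversed past to step down and never return, which has probability $\frac12(1-\frac{z-1}z)=1/(2z)$. For $z=n$ it requires immediate killing, which has probability $1/(2n)$. This completes (a).

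Let $q_z=n/(z(z+1))$ be the probability that an excursion has maximum $z<n^2$. By (7),

$$\Pr(d=b,\ z_b=z)=\Pr(z_b=z)\,r(z)c(z)=q_z/B'.\tag{8}$$

Summing over $z$ gives $\Pr(d=b)=(1-1/n)/B'$, which proves (b).

If $X_0$ is standard exponential, then $H_0=\min\{\lfloor ne^{X_0}\rfloor,n^2\}$ is distributed as the maximum of an excursion. Given $w$, draw $X$ from the law of $X_0$ conditioned on $H_0=H$. Given $t_0\in[B]$, the excursion has its original law, so $X$ is standard exponential. Let $g(z)=\mathbb E[e^{-\eta X_0}\mid H_0=z]$. This function is nonincreasing, and $\sum_{z<n^2}q_zg(z)\le1/(1+\eta)$. With (8), this proves the first bound in (6).

For the second bound, condition on $z_b=z<n^2$. Let $H^-$ and $H^+$ be the maxima of the past and the future, so that $H=\max\{H^-,H^+\}$. They are independent, and each has the law of $H_0$ given $H_0\ge z$. Hence

$$\mathbb E g(H^-)=\mathbb E g(H^+)=\frac{(n/z)^\eta}{1+\eta}\le\frac{(1+1/n)\,g(z)}{1+\eta},\tag{9}$$

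where we used $g(z)\ge(n/(z+1))^\eta$. If $U_b=1$ then $H=H^+$, and if $V_b=1$ then $H=H^-$. In every case $g(H)\le g(H^+)$. For each of the three choices of $\pi$, it follows that

$$\mathbb E[g(H)\pi\mid z_b=z]\le r(z)c(z)\,\mathbb Eg(H^+).$$

Multiplying by $\Pr(z_b=z)$ and summing with (8) and (9) proves the second bound. ∎

### C. Coverage Analysis

*Proof of Lemma 4.3.* A topic is covered by a planted item exactly when none of its digits is $\bot$. Lemma 4.5(b) gives the first claim.

Fix a topic and a set $S$ of $K$ decoys. Let $p_v$ be the probability that $v$ covers the topic, given the topic's hidden variables. Suppose $v$ lies in segment $i$ and leaves the planted path at level $\ell$. A fresh node of level $k$ passes a topic to a given child with probability $\mathbb E[r(z)c(z)]=\Pr(d_k=i_k)$. Thus

$$p_v=\prod_{k<\ell}\mathbf 1[d_k=i_k]\ \cdot\ \pi\ \cdot\prod_{k>\ell}\Pr(d_k=i_k).\tag{10}$$

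At a walk level, $\pi$ is one of the three quantities in Lemma 4.5(c), with $b=i_\ell$. The three cases are that the cell shares the planted row, shares the planted column, or shares neither. At a pooling level, $\pi=r(z_{i_\ell})$. In all cases $p_v\le1/n$.

We next handle dependence between decoys. Draw the topic's fresh signal at every non-planted node in advance. Decide its membership in each non-planted row or column by comparing an independent uniform variable with $r$ or $c$. The signals can be ordered so that both $r$ and $c$ are nondecreasing. Each event "$v$ covers the topic" is then increasing in the signals and decreasing in the uniform variables.

Harris's inequality [26] states that events monotone in the same direction in independent variables are positively correlated. Given the hidden variables, the topic is therefore uncovered with probability at least

$$\prod_{v\in S}(1-p_v)\ge e^{-\Lambda},\qquad \Lambda=\frac n{n-1}\sum_{v\in S}p_v.$$

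Let $\mathcal E$ be the event that $t_0\in[B]$ at every walk level and $w\ne*$ at every pooling level. Then $\Pr(\mathcal E)\ge1-2h/n$.

Assume $D\ge1$ and put $\eta=1/D$. Let $Y=\eta\sum_kX_k$, where the sum runs over the $D$ walk levels and the $X_k$ are drawn independently as in Lemma 4.5(c). By convexity,

$$e^{-\Lambda}\ge\mathbf 1_{\mathcal E}\,e^{-Y}(1+Y-\Lambda).\tag{11}$$

Write $\kappa=(1+\eta)^{-D}=1-\alpha_D$ and $\kappa'=\kappa/(1+\eta)$, so that $\kappa'\le\kappa\le1/2$. Given $\mathcal E$, the $X_k$ are independent standard exponentials. Hence

$$\mathbb E[\mathbf 1_{\mathcal E}e^{-Y}(1+Y)]=\Pr(\mathcal E)(\kappa+\kappa').\tag{12}$$

By (10), $\mathbb E[\mathbf 1_{\mathcal E}e^{-Y}p_v]$ factors over the levels. A level $k\ne\ell$ contributes at most $1/(B(1+\eta))$ if it is a walk level, and at most $1/B$ otherwise. Level $\ell$ contributes at most $(1+1/n)/(B(1+\eta)^2)$ if it is a walk level. Otherwise it contributes at most $n^{-3}/B\le1/(B(1+\eta))$. Since $B^h=K$,

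$$\mathbb E[\mathbf 1_{\mathcal E}e^{-Y}p_v]\le(1+1/n)\,\kappa'/K.\tag{13}$$

By (11)–(13), the topic is uncovered with probability at least

$$\Big(1-\frac{2h}n\Big)(\kappa+\kappa')-\frac{n+1}{n-1}\kappa'\ \ge\ \kappa-\frac{4h}n.$$

If $D=0$, use (11) with $Y=0$. Then $\mathbb E[\mathbf 1_{\mathcal E}\Lambda]\le2n^{-3}$, and the topic is uncovered with probability at least $1-4h/n$. ∎

### D. Hiding Analysis

We write $\mathrm{TV}$ for total variation distance and use the following standard fact.

**Lemma 4.6:** If $T_1,\dots,T_k$ are independent and $\Phi$ is a jointly distributed variable with at most $2^t$ values, then

$$\frac1k\sum_{j=1}^k\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\Phi\mid T_j),\mathrm{Law}(\Phi)\big)\le\sqrt{\frac t{2k}}.$$

*Proof.* Independence gives $\sum_jI(\Phi;T_j)\le t\ln2$. Apply the inequalities of Pinsker and Jensen. ∎

*Proof of Lemma 4.4.* Give each segment's tree to one player. We write $i\pm1$ for the lexicographic neighbors of $i$. The players communicate in $h-1$ rounds, one per layer. Messages have $s$ bits and may depend on the sender's tree and on all earlier rounds.

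- For a parallel layer, all players send one message simultaneously.
- For a recurrent layer, player $i$ sends a forward message $M_i$, which may also depend on $M_{i-1}$. It also sends a backward message $M_i'$, which may also depend on $M'_{i+1}$.

Messages become public when the round ends. Finally, each player names at most $K$ of its leaves. The players win if some player names its planted leaf.

A re-ranker yields such a protocol. For a recurrent layer, the messages are the states at the segment boundaries. For a parallel layer, each segment is a complete subtree, and its player sends the message at the root of that subtree. At the end, each player names its $K$ best-scoring items. Every displayed item is named, so it suffices to bound the winning probability.

Let $\omega_\ell$ be the supremum of the winning probability in the following game. The hidden variables of levels below $\ell$ are public, the players hold their planted trees of level $\ell$, and only rounds $\ell,\dots,h-1$ are played. Public and private randomness are allowed.

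Given these public variables, the planted tree of any *single* player is distributed as a fresh tree and is independent of the planted cell at its root. This follows from Lemma 4.5(a) by downward induction on $\ell$. In particular, $\omega_h\le K^2/N\le1/n$. With $\zeta=\sqrt{s/N}$, we will show that

$$\omega_\ell\le\omega_{\ell+1}+K^2\zeta\qquad(\ell<h).\tag{14}$$

Since $K^2\zeta\le1/n$, this gives $\omega_1\le h/n$, as required.

Fix the public variables and, by averaging, a deterministic protocol. We use the following notation.

- $W$ is the collection of level-$\ell$ hidden variables.
- $Z_i,U_i^*,V_i^*$ are player $i$'s root signals, planted row and planted column.
- $\Gamma_i$ consists of $Z_i$, all rows and columns at the root, and the planted cell $(x_i,y_i)$. We write $\Gamma=(\Gamma_i)_i$.
- $T_i$ is the planted subtree, and $\Xi$ consists of all the $T_i$ together with their hidden variables and planted cells.
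- $\Pi$ is the transcript of round $\ell$.

Let $\mathbb P$ be the law of $(W,\Gamma,\Xi,\Pi)$. Define $\mathbb Q$ in the same way, except that $\Pi$ is computed after each $T_i$ is replaced by an independent fresh tree on the same set. Under $\mathbb Q$, the pair $(\Gamma,\Pi)$ is independent of $\Xi$ given $W$.

*Step 1: Removing the round.* Fix a value of $\Pi$. It is the transcript exactly when every player, given its incoming messages in $\Pi$, produces its outgoing messages in $\Pi$. This holds in a two-way round too, since the forward and backward recursions each have a unique solution. So under $\mathbb P$, given $(W,\Gamma,\Xi,\Pi)$, the non-planted subtrees of different players are independent. Those of player $i$ are fresh trees conditioned on its own consistency requirement.

In the game at level $\ell+1$, the players publicly sample $(\Gamma,\Pi)$ from $\mathbb Q$ given $W$. Each player places its input $T_i$ in the planted cell and privately samples its other subtrees from the conditional law above, choosing arbitrarily if the condition is impossible. They then continue the original protocol and keep the named leaves that lie in $T_i$. Under $\mathbb P$, this completion would reproduce the original game exactly. Thus (14) follows once we show $\mathrm{TV}(\mathbb P,\mathbb Q)\le K^2\zeta$.

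*Step 2: Reducing to one player.* Fix $\Gamma_i$ and player $i$'s incoming messages. Let $Q_i$ be the law of its outgoing messages when all its subtrees are fresh. Let $P_i(\cdot\mid T)$ be that law when the planted cell holds $T$. Define

$$\Delta_i=\mathbb E_T\,\mathrm{TV}\big(P_i(\cdot\mid T),Q_i\big)\in[0,1],$$

where $T$ is fresh. This is a function of $\Gamma_i$ and the incoming messages.

By the factorization in Step 1, the likelihood ratio of $\mathbb P$ to $\mathbb Q$ on the support of $\mathbb Q$ is $\prod_i\lambda_i$. Here $\lambda_i$ is the ratio of $P_i(\cdot\mid T_i)$ to $Q_i$ at player $i$'s outgoing messages. Therefore

$$\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb Q}\Big(1-\prod_i\lambda_i\Big)_+\le\sum_i\mathbb E_{\mathbb Q}(1-\lambda_i)_+=\sum_i\mathbb E_{\mathbb Q}\Delta_i.\tag{15}$$

For the last equality, condition on $(W,\Gamma)$. The incoming messages of player $i$ depend only on the other players' subtrees. Given those messages, its outgoing messages have law $Q_i$, and $T_i$ is an independent fresh tree.

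In a simultaneous round there are no incoming messages, and the planted cell is uniform given the player's signals and rows. Lemma 4.6, applied to its $N$ subtrees, gives $\mathbb E_{\mathbb Q}\Delta_i\le\zeta$. It remains to prove $\mathbb E_{\mathbb Q}\Delta_i\le K\zeta$ in a two-way round.

*Step 3: Separating the two directions.* The sets $A_{i,\ell}$ belonging to different prefixes $(i_1,\dots,i_{\ell-1})$ are disjoint. Let $W_i^-$ contain the level-$\ell$ hidden variables of the topics of all smaller prefixes, and the signals up to time $i_\ell$ of the topics in $A_{i,\ell}$. Define $W_i^+$ using larger prefixes and the signals from time $i_\ell$ on.

By Lemma 4.5(a), $W_i^-$ and $W_i^+$ are independent given $Z_i$. Moreover, $W_i^-$ determines $(Z_k,U_k^*)$ for all $k\le i$, and $W_i^+$ determines $(Z_k,V_k^*)$ for all $k\ge i$.

The forward messages may still reveal something about the future, because earlier players hold planted columns. Fix $i$ and modify the experiment $\mathbb Q$ as follows. Each player $k<i$ gets a fresh column in place of its planted column. Each player $k>i$ gets a fresh row in place of its planted row. All subtrees are fresh on the resulting cells.

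Consider $k<i$ in the modified experiment. The message $M_{k-1}$ and the rows of player $k$ are functions of $W_k^-$ and independent randomness. Condition on them and on $Z_k$. Then $V_k^*$ has the law of a fresh column, and the player's $N$ actual columns are independent and fresh. Restoring $V_k^*$ at a uniform index amounts to conditioning on the value of that column. By Lemma 4.6, applied to the $N$ columns, this changes the law of $M_k$ by at most $\zeta$ in expected total variation.

Given $W$, couple the original and modified forward messages until their first disagreement. Each player $k<i$ adds at most $\zeta$ to the probability of a disagreement. The same argument, with rows and columns exchanged, applies to the backward messages of the players $k>i$. Given $W$, these two chains and $\Gamma_i$ are independent. The modification therefore changes the law of $(\Gamma_i,M_{i-1},M'_{i+1})$ by at most $(K-1)\zeta$ in total variation.

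*Step 4: Hiding a cell from its row and column.* In the modified experiment, $(U_i^*,M_{i-1})$ and $(V_i^*,M'_{i+1})$ are independent given $Z_i$. We may therefore generate $(\Gamma_i,M_{i-1},M'_{i+1})$ in another order.

Given $Z_i$, draw $N$ independent copies of the first pair and $N$ independent copies of the second. These supply the rows and columns, each with an incoming message attached. Then choose $(x_i,y_i)$ uniformly, and use the messages attached to that row and that column.

Fix $Z_i$ and all $2N$ pairs. Let $\Phi$ list the forward message that player $i$ would send for each row's incoming message, and the backward message that it would send for each column's. Then $\Phi$ has $2Ns$ bits and is a function of $N^2$ independent subtrees. For every choice of planted cell, the two outgoing messages are part of $\Phi$. By Lemma 4.6, the average of $\Delta_i$ over the cells is at most $\sqrt{2Ns/(2N^2)}=\zeta$.

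Steps 3 and 4 give $\mathbb E_{\mathbb Q}\Delta_i\le K\zeta$. Substituting into (15) proves (14). ∎

### E. Efficacy and Efficiency of the Matching Re-ranker

*Proof of Theorem 4.2.* The state stores at most $K$ items for each of $O(1+\delta^{-1}\log K)$ guesses, which gives the width. Let $F^*=\max_{|S|\le K}F(S)$. We may assume $\mu>0$. Since $\mu\le F^*\le K\mu$, some guess satisfies $G\le F^*\le(1+\delta)G$.

We first show $F(S_G)\ge\alpha_DG$, following [11]. Let $\psi$ be piecewise linear with $\psi(\ell/D)=1-\beta^\ell$ for $0\le\ell\le D$, and constant beyond 1. Its slope on the $\ell$-th piece is $\beta^\ell$. If sweep $\ell$ ends with $|S_G|<K$, every item has marginal gain below $\beta^\ell G/K$. Submodularity then gives

$$F(S_G)\ge F^*-\beta^\ell G\ge G\psi(\ell/D).\tag{16}$$

We claim that $F(S_G)\ge G\psi(|S_G|/K)$ throughout. This holds initially because $\mu\ge G/K$. Just before an insertion in sweep $\ell$, induction and (16) give $F(S_G)\ge G\psi(t)$ with $t=\max\{|S_G|/K,(\ell-1)/D\}$. To the right of $t$, the slope of $\psi$ is at most $\beta^\ell$, so (5) preserves the claim. If the final list is full, the claim gives $F(S_G)\ge\alpha_DG$. Otherwise (16) does.

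It remains to pass from $F$ to $f$. Put $\alpha=\alpha_D/(1+\delta)<2/3$, $u=\epsilon\mu$ and $x=\epsilon F^*$. The displayed list $S$ starts with $v^*$ and has $\epsilon F(S)\ge\alpha x$. If $u=1$, then $f(S)=1$. Otherwise let $\nu=-\ln(1-u)/u\ge1$. Then

$$1-f(S)\le(1-u)e^{-(\alpha x-u)}=e^{-\alpha x-(\nu-1)u}.\tag{17}$$

In an optimal list $S^*$, every term $\epsilon\phi_k$ is at most $u$, and the terms sum to at most $x$. Concavity of the logarithm gives $1-f(S^*)\ge e^{-\nu x}$.

Since $\nu=\sum_{j\ge0}u^j/(j+1)$, the coefficient of $u^j$ in $\nu^2$ is at least $2/(j+2)$. Hence $2(\nu-1)\le u\nu^2$. Bounding the Bernoulli relative entropy by the $\chi^2$ divergence, we get

$$\mathrm{KL}(\alpha/\nu\,\|\,\alpha)\le\frac\alpha{1-\alpha}\cdot\frac{(\nu-1)^2}{\nu^2}\le(\nu-1)u.$$

Jensen's inequality with weights $1-\alpha/\nu$ and $\alpha/\nu$, followed by (17), now yields

$$1-\alpha f(S^*)\ge1-\alpha+\alpha e^{-\nu x}\ge e^{-\alpha x-\mathrm{KL}(\alpha/\nu\|\alpha)}\ge1-f(S).$$

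Thus $f(S)\ge\alpha f(S^*)\ge(\alpha_D-\delta)f(S^*)$. ∎

### F. Other Reading Orders

**Corollary 4.7:** Consider a network with no parallel layer and one recurrent layer that runs $q$ sweeps side by side. Each sweep follows a permutation of the positions that does not depend on the input or the seed. For all $q\ge1$ and $\delta>0$, there are $K$ and $C>0$ such that, for infinitely many $L$ and with $m=O(\log L)$, width at most $CL^{1/(3\cdot2^q)}$ implies ratio at most $1/2+\delta$.

*Proof.* Take the hard instance for $D=1$, $p=0$ and $n\ge22/\delta$. Its length is $L_0=KN^3$. Let $L=L_0^{2^q}$. Every sequence of $k^2$ distinct numbers has a monotone subsequence of length $k$ [27]. Applying this $q$ times gives $L_0$ positions that every sweep visits in increasing or decreasing order.

Place the hard instance on these positions, and fill the others with items that have zero relevance and cover no topic. Every player can simulate the fillers. The $q$ sweeps then form one two-way round with messages of at most $qs$ bits. The proof of Theorem 4.1 applies whenever $qs\le N/(n^2K^4)$. ∎

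The restriction to fixed orders matters. For the coverage objective, one uniformly random order already approaches $1-1/e$ [16].

## V. CONCLUSIONS

For a DCM with a position-independent termination probability, we have determined the worst-case ratio of small-state re-rankers with $D\ge1$ bidirectional layers and a fixed positive number of parallel layers. It is $1-(D/(D+1))^D$. Stacking recurrent layers raises this ratio, while backward sweeps and further pooling layers do not.

The limit is asymptotic in $K$ and does not predict performance on short lists or on a particular dataset. The matching re-ranker uses purpose-built cells, and we do not claim that training an LSTM finds them. Two questions are left open here: the exact ratio under position-dependent termination probabilities, and the ratio of networks with full self-attention.

## REFERENCES

[1] W. Liu, Y. Xi, J. Qin, X. Dai, R. Tang, S. Li, W. Zhang, and R. Zhang, "Personalized diversification for neural re-ranking in recommendation," in *ICDE*, 2023.

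[2] Q. Ai, K. Bi, J. Guo, and W. B. Croft, "Learning a deep listwise context model for ranking refinement," in *SIGIR*, 2018.

[3] C. Pei *et al.*, "Personalized re-ranking for recommendation," in *RecSys*, 2019.

[4] L. Pang, J. Xu, Q. Ai, Y. Lan, X. Cheng, and J.-R. Wen, "SetRank: Learning a permutation-invariant ranking model for information retrieval," in *SIGIR*, 2020.

[5] I. Bello *et al.*, "Seq2Slate: Re-ranking and slate optimization with RNNs," arXiv:1810.02019, 2018.

[6] F. Guo, C. Liu, and Y. M. Wang, "Efficient multiple-click models in web search," in *WSDM*, 2009.

[7] G. Hiranandani, H. Singh, P. Gupta, I. A. Burhanuddin, Z. Wen, and B. Kveton, "Cascading linear submodular bandits: Accounting for position bias and diversity in online learning to rank," in *UAI*, 2019.

[8] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

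[9] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, "Streaming submodular maximization: Massive data summarization on the fly," in *KDD*, 2014.

[10] A. Norouzi-Fard, J. Tarnawski, S. Mitrović, A. Zandieh, A. Mousavifar, and O. Svensson, "Beyond 1/2-approximation for submodular maximization on massive data streams," in *ICML*, 2018.

[11] P. Liu and J. Vondrák, "Submodular optimization in the MapReduce model," in *SOSA*, 2019.

[12] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, "The one-way communication complexity of submodular maximization with applications to streaming and robustness," in *STOC*, 2020.

[13] A. McGregor and H. T. Vu, "Better streaming algorithms for the maximum coverage problem," in *ICDT*, 2017.

[14] "Optimal streaming submodular maximization over matroids and knapsacks," arXiv:2612.11684, 2026.

[15] S. Assadi and S. Khanna, "Tight bounds on the round complexity of the distributed maximum coverage problem," in *SODA*, 2018.

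[16] S. Agrawal, M. Shadravan, and C. Stein, "Submodular secretary problem with shortlists," in *ITCS*, 2019.

[17] F. Magniez, C. Mathieu, and A. Nayak, "Recognizing well-parenthesized expressions in the streaming model," in *STOC*, 2010.

[18] A. Chakrabarti, G. Cormode, R. Kondapally, and A. McGregor, "Information cost tradeoffs for augmented index and streaming language recognition," in *FOCS*, 2010.

[19] C. Sanford, D. Hsu, and M. Telgarsky, "Representational strengths and limitations of transformers," arXiv:2306.02896, 2023.

[20] C. Sanford, D. Hsu, and M. Telgarsky, "Transformers, parallel computation, and logarithmic depth," arXiv:2402.09268, 2024.

[21] N. Zubić, Q. Li, Y. Wang, and D. Scaramuzza, "On the expressive power and limitations of multi-layer SSMs," arXiv:2604.14501, 2026.

[22] N. Alon, N. Nisan, R. Raz, and O. Weinstein, "Welfare maximization with limited interaction," in *FOCS*, 2015.

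[23] L. Babai, A. Gál, P. G. Kimmel, and S. V. Lokam, "Communication complexity of simultaneous messages," *SIAM Journal on Computing*, vol. 33, 2003.

[24] D. Williams, "Path decomposition and continuity of local time for one-dimensional diffusions, I," *Proceedings of the London Mathematical Society*, vol. 28, 1974.

[25] J. Azéma, "Quelques applications de la théorie générale des processus. I," *Inventiones Mathematicae*, vol. 18, 1972.

[26] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society*, vol. 56, 1960.

[27] P. Erdős and G. Szekeres, "A combinatorial problem in geometry," *Compositio Mathematica*, vol. 2, 1935.
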